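# How Narrow Can SCAN Be? Sharing Basis Functions Across Functional ANOVA Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCAN is a neural functional ANOVA model whose basis functions are sigmoids of sums of univariate smooth steps. Its existing approximation theory spends order $N^d$ basis functions on each $\rho$-Hölder component of order $d$ to reach accuracy $N^{-\rho}$. We show that components can share basis functions, even when they have no feature in common, and we bound how much can be saved. We consider componentwise uniform approximation with polynomially bounded parameters and at most $k$ features per basis function. For $k\le N$, the minimal width is $\kappa_kN^d$, where $\kappa_k$ is the larger of the maximum density of the interaction hypergraph and the number of components divided by $k$. For second-order models and every $k$, it is $\kappa_kN^2+\nu N$, where $\nu$ is the matching number of the interaction graph. Both formulas hold up to a factor $(pN)^{o(1)}$, where $p$ is the number of features. The upper bounds use locally decodable codes to cancel unwanted interactions. The lower bound with $\nu N$ remains valid when the steps are replaced by arbitrary bounded univariate functions.

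**Index Terms.** Approximation theory, functional ANOVA models, locally decodable codes, lower bounds, neural networks

## I. Introduction

The training cost of a neural functional ANOVA model depends on how many basis functions it needs. Park, Kim, and Kim [1] introduced SCAN, in which every basis function learns its own feature set. They approximate a $\rho$-Hölder component of order $d$ within $\delta$ by $O(N^d)$ basis functions, where $N=\lceil\delta^{-1/\rho}\rceil$. For a collection $\mathcal S$ of components they add separate approximants, which gives width $O(|\mathcal S|N^d)$.

This construction leaves most of the architecture idle. Each basis function has parameters for all $p$ features but uses only $d$ of them. Using more is difficult for two reasons. A basis function holds only one step per feature, and its outer sigmoid creates interactions among all the features it reads.

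We show that the unwanted interactions can be made to cancel. For example, up to $N/d$ unrelated components on disjoint features can be approximated with width $N^{d+o(1)}$, essentially the width needed for one. For second-order models we also find the point at which sharing stops. Table I gives examples.

**Table I. Width for componentwise accuracy $N^{-\rho}$.** Feature sets are unrestricted, parameters are polynomially bounded, and factors $(pN)^{o(1)}$ are omitted.

| Components | Width in [1] | Minimal width | Range |
|---|---|---|---|
| $s$ disjoint sets of size $d$ | $sN^d$ | $N^d$ | $p=ds\le N$ |
| All sets of size $d$ | $p^dN^d$ | $p^{d-1}N^d$ | $p\le N$ |
| $s$ disjoint pairs | $sN^2$ | $N^2+sN$ | all $s$ |
| Edges of a $\Delta$-regular graph | $\Delta pN^2$ | $\Delta N^2+pN$ | all $p$ and $\Delta\ge1$ |

We make three contributions, each under the approximation criterion of Section II and polynomial parameter bounds.

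- For every collection of order-$d$ components and feature sets of size at most $k\le N$, we determine the minimal width up to a subpolynomial factor. This quantifies the effect of the truncation threshold of SCAN, which fixes $k$.
- For second-order models we remove the restriction $k\le N$. The main step is a direct-sum lower bound that holds for arbitrary bounded univariate unit functions.
- We exhibit targets for which every narrowest approximant has large feature sets, although all true components have order $d$.

## II. Background and Preliminaries

### A. Notations

Fix $d\ge2$ and $\rho\in(0,1]$. The positive constants $c,C,C_0,\delta_0,\dots$ depend only on $d$ and $\rho$, and $c,C$ may change between lines. For $\delta\in(0,1)$, put $N=\lceil\delta^{-1/\rho}\rceil$. Let $\mathcal H$ be the set of $f:[0,1]^d\to[-1,1]$ with $|f(\mathbf x)-f(\mathbf y)|\le\|\mathbf x-\mathbf y\|_2^\rho$.

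Let $\mathcal S$ be a nonempty collection of $d$-element subsets of $[p]$, and write $\mathcal S[V]=\{S\in\mathcal S:S\subseteq V\}$. For an integer $k$ with $d\le k\le p$, define
$$
\lambda=\max_{\emptyset\ne V\subseteq[p]}\frac{|\mathcal S[V]|}{|V|},\qquad 
\kappa_k=\max\Big\{\lambda,\frac{|\mathcal S|}{k}\Big\}.
$$
Note that $\lambda\ge1/d$. When $d=2$, let $\nu$ be the largest number of disjoint pairs in $\mathcal S$. Finally, put
$$E(u)=\exp\{(\log u)^{2/3}\log\log u\}\quad(u\ge16),$$
and $E(u)=E(16)$ for $u<16$. Thus $E(u)=u^{o(1)}$.

### B. SCAN and Its Minimal Width

Let $\sigma(z)=1/(1+e^{-z})$. For $B\ge2$, let $\mathcal G(T,k,B)$ be the class of functions on $[0,1]^p$ of the form
$$
g(\mathbf x)=\sum_{t=1}^Tw_t\,\sigma\Big(\sum_{j\in S_t}\phi_{j,t}(x_j)\Big),\qquad 
\phi_{j,t}(x)=\beta^0_{j,t}+\beta_{j,t}\,\sigma\Big(\frac{x-b_{j,t}}{\gamma_{j,t}}\Big).\tag{1}
$$
Here $|S_t|\le k$, $\gamma_{j,t}\in[1/B,B]$, and all other parameters lie in $[-B,B]$. We call $T$ the *width*. The larger class $\mathcal G^{\rm free}(T,B)$ allows arbitrary sets $S_t$ and arbitrary functions $\phi_{j,t}$ bounded by $2B$.

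A *target* is a family $(f_S)_{S\in\mathcal S}$ of members of $\mathcal H$. A function $g$ is a *$\delta$-approximant* of the target if it can be written as
$$
g(\mathbf x)=g_0(\mathbf x)+\sum_{S:\,f_S\ne0}g_S(\mathbf x_S),\qquad \|g_0\|_\infty\le\delta,\quad\|g_S-f_S\|_\infty\le\delta .\tag{2}
$$
In words, every component is approximated and the total spurious part is small. The construction in [1] satisfies (2) with $g_0=0$. Condition (2) implies $\|g-\sum_Sf_S\|_\infty\le(|\mathcal S|+1)\delta$.

The *minimal width* $T^*=T^*(\mathcal S,k,B,\delta)$ is the least $T$ such that every target has a $\delta$-approximant in $\mathcal G(T,k,B)$.

**Remark II.1 (The truncation threshold).** In [1], $\phi_{j,t}=\alpha_{j,t}\mathcal B_{j,t}$, where the $\alpha_{j,t}$ are softmax weights and $S_t=\{j:\alpha_{j,t}>\epsilon_\alpha\}$. Hence $|S_t|<1/\epsilon_\alpha$. A network of [1] with parameter bound $B$ therefore lies in $\mathcal G(T,k,2B)$ for $k=\min\{p,\lceil1/\epsilon_\alpha\rceil-1\}$.

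Conversely, let $k\epsilon_\alpha<1$ and consider (1) with nonempty feature sets, as in all our constructions. Choose the softmax numerators proportional to $1$ on $S_t$ and to $\epsilon_\alpha(1-k\epsilon_\alpha)/p$ elsewhere. Truncation then retains exactly $S_t$, with weights at least $1/p$. Multiplying the leaf values by a factor of at most $p$ reproduces (1).

### C. Sharing of Hidden Units

Independent computations can sometimes be merged at little cost. Classical examples are Uhlig's theorem for Boolean circuits [2] and Schönhage's example for the border rank of a direct sum [3]. For neural networks, Hänni et al. [4] and Adler and Shavit [5] compute many Boolean gates with few neurons. Those constructions assume that few inputs are active at once, whereas (2) must hold on the whole cube.

In the other direction, communication arguments give lower bounds on threshold circuits that are linear in the number of input bits [6]. For $\nu$ pairs at resolution $N$, this number is only of order $\nu\log N$. Kane and Williams [7] obtain superlinear bounds at depth two by combining random restrictions with counting, and we use the same combination. See [8] for recent circuit bounds for sigmoid networks. To our knowledge, the dependence of the width of (1) on the interaction structure has not been determined before.

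## III. Coded Basis Functions

### A. Main Idea

After discretization, a second-order component is a sum $\sum_{a,b}F(a,b)\psi_a(x)\psi_b(y)$, where $\psi_0,\dots,\psi_{r-1}$ are smooth steps and $r\asymp N$. Four basis functions approximate the product of two additive functions, provided that every feature occurs with only one step. We therefore look for a short sum of such products.

Consider $s$ disjoint pairs $(x_i,y_i)$, and suppose that $r=2^{s-1}$. The cube $\{\pm1\}^s$ has $r$ edges in each direction $i$. Number them from $0$ to $r-1$, and let $a_i(z)$ be the number of the one containing $z$. Then
$$
\sum_{i,a,b}F_i(a,b)\psi_a(x_i)\psi_b(y_i)
=\frac12\sum_{b}\sum_{z\in\{\pm1\}^s}\Big(\sum_iz_iF_i(a_i(z),b)\,\psi_{a_i(z)}(x_i)\Big)\Big(\sum_jz_j\psi_b(y_j)\Big).
$$
Indeed, flipping $z_i$ leaves $a_i(z)$ unchanged and reverses the sign of each term with $j\ne i$. The left side has $sr^2$ products, and the right side has only $2r^2$.

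### B. Product Codes

The cube handles about $\log N$ components. To handle more components and higher orders, we isolate the property that was used.

A *$(u,L,Q)$-product code* consists of a set $\mathcal Z$ of size $L$, functions $\chi_1,\dots,\chi_u:\mathcal Z\to\mathbb C$ of modulus one, and partitions $\mathcal P_1,\dots,\mathcal P_u$ of $\mathcal Z$ into blocks of size at most $Q$. We require that, for every $i$, every $P\in\mathcal P_i$, and all $i_1,\dots,i_{d-1}\in[u]$,
$$
\frac1{|P|}\sum_{z\in P}\overline{\chi_i(z)}^{\,d-1}\chi_{i_1}(z)\cdots\chi_{i_{d-1}}(z)=\mathbb I(i_1=\dots=i_{d-1}=i).\tag{3}
$$

**Lemma III.1.** *For every $u\ge1$ there are product codes with*

(a) *$L=d^u$ and $Q=d$;*

(b) *$L\le uE(u)^C$ and $Q\le E(u)^C$.*

**Remark III.2 (Origin of the construction).** Recovering a symbol from many disjoint small sets is the idea behind locally decodable codes [10] and batch codes [11]. The example above uses the Hadamard code. Part (b) is a variant of matching vector codes [12] built on Behrend's sphere [13]. We decode on the subgroup generated by the binary digit vectors of a frequency, which makes the length nearly linear over $\mathbb C$.

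## IV. Minimal Width of SCAN

### A. Approximation with Shared Basis Functions

**Theorem IV.1 (Upper bound).** *Let $k\le N$ and $B\ge(pN)^{C_0}$. Then*
$$T^*\le E(k)^C\,\kappa_kN^d .$$
*If moreover $k\le\log_2N$, then $T^*\le C\kappa_kN^d$.*

Theorem IV.1 replaces the factor $|\mathcal S|$ in [1] by $k^{o(1)}\kappa_k$. For fixed $p$, the second bound applies for all small $\delta$. If every feature belongs to at most $\Delta$ components, then $\lambda\le\Delta/d$. Taking $k=p$ then gives width $C\Delta N^d$, with a constant that does not depend on $p$ or $|\mathcal S|$.

### B. Optimality and the Size of Feature Sets

**Theorem IV.2 (Counting bound).** *Let $\delta\le\delta_0$ and $V\subseteq[p]$. There is a target such that, for every $T$, each $\delta$-approximant in $\mathcal G(T,p,B)$ satisfies*
$$\sum_{t=1}^T|S_t\cap V|\ge\frac{c\,|\mathcal S[V]|\,N^d}{\log(pNB)} .$$
*Consequently, for every $k$, we have $T^*\ge c\,\kappa_kN^d/\log(pNB)$.*

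The proof is a standard entropy argument. For polynomial $B$, it shows that Theorem IV.1 is optimal up to a factor $k^{o(1)}\log(pN)$. By Remark II.1, a truncation threshold $\epsilon_\alpha$ permits a saving of at most order $\epsilon_\alpha^{-1}\log(pN)$ over the width in [1].

Applying both theorems with $k=p$ and $V=[p]$ gives the following.

**Corollary IV.3.** *Let $\mathcal S$ consist of $s$ disjoint sets, with $p=ds\le N$. Let $\delta\le\delta_0$ and $B=(pN)^{C_0}$. There is a target such that every $\delta$-approximant in $\mathcal G(T,p,B)$ with the least possible $T$ satisfies*
$$\frac1T\sum_{t=1}^T|S_t|\ge\frac{p}{E(p)^C\log N}.$$

When $p$ is a fixed positive power of $N$, the right side is $p^{1-o(1)}$. The identification procedure in [1, Algorithm 1] visits all subsets of each $S_t$. On such a network it visits $2^{p^{1-o(1)}}$ sets, although the target has only $s$ components.

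### C. Second-Order Models

Counting parameters does not exclude width about $N^2$ for arbitrarily many disjoint pairs. The next theorem gives a second obstruction.

**Theorem IV.4 (Direct-sum bound).** *Let $d=2$ and $\delta\le\delta_0$. There is a target such that every $\delta$-approximant in $\mathcal G^{\rm free}(T,B)$ has*
$$T\ge\nu N\exp\{-C\sqrt{\log(pNB)}\}.$$

After a random restriction, the matrix of second-order differences of a basis function is close to a low-rank matrix plus a matrix with a short description. Independent random components cannot be assembled from too few matrices of these two kinds. The low-rank part is found by spanning the large Fourier coefficients with a dissociated set, an idea from Chang [14] that is related to inverse Littlewood–Offord theory [15].

Up to subpolynomial factors, these two obstructions are the only ones.

**Theorem IV.5 (Minimal width of second-order models).** *Let $d=2$, $\delta\le\delta_0$, and $B\ge(pN)^{C_0}$. For every interaction graph $\mathcal S$ and every $2\le k\le p$,*
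$$
\exp\{-C\sqrt{\log(pNB)}\}\ \le\ \frac{T^*}{\kappa_kN^2+\nu N}\ \le\ E(p)^C .
$$

Thus, with $k=p$ and polynomial $B$, the first $N$ disjoint pairs cost about as much as one. Each further pair costs about $N$ basis functions.

**Remark IV.6 (Choice of the unit function).** For $d=2$ and $B\ge(pN)^{C_0}$, width $C\nu N$ suffices in $\mathcal G^{\rm free}$. To see this, assign each pair to an endpoint in a vertex cover of size $2\nu$. In (S1) below, collect the terms containing $\psi_a(x_j)$ for the pairs assigned to $j$. They form $\psi_a(x_j)$ times an additive function of the other features, and (S2) approximates this product with four basis functions. Hence Theorem IV.4 is nearly sharp for $\mathcal G^{\rm free}$. When $k=p$, $\nu\ge\lambda N$, and $B$ is polynomial, richer univariate unit functions reduce the minimal width by at most a factor $(pN)^{o(1)}$.

## V. Conclusion

Under criterion (2) and polynomial parameter bounds, the minimal width of SCAN is $\kappa_kN^d$ when $k\le N$, and $\kappa_kN^2+\nu N$ for all second-order models, up to factors $(pN)^{o(1)}$. These results concern representation. Our networks rely on cancellation between large output weights, and we do not show that gradient training finds them. The subpolynomial gaps remain open, as does the minimal width when $d\ge3$ and $k$ is much larger than $N$.

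---

# Supplementary Material

## S.A. Proofs of the Upper Bounds

### S.A.1 Proof of Lemma III.1

**(a)** Take $\mathcal Z=\mathbb Z_d^u$ and $\chi_i(z)=\exp(2\pi\mathrm iz_i/d)$. Let $\mathcal P_i$ consist of the lines in direction $i$. If exactly $n$ of the indices $i_l$ equal $i$, then the summand in (3) is, on such a line, a constant multiple of $\chi_i^{\,n-(d-1)}$. Its average is zero unless $n=d-1$, in which case the summand is one.

**(b)** We may assume $u\ge16$. Put $n=\lceil(\log u)^{1/3}\rceil$, and let $m$ be the least positive integer with $2^{nm}\ge um4^n$. Then $m\le C(\log u)^{2/3}$, and minimality gives $2^{nm}\le um8^n$.

The squared Euclidean norm takes at most $m4^n$ values on $\{0,\dots,2^n-1\}^m$. Hence this box contains distinct vectors $v_1,\dots,v_u$ of equal norm. Write $v_i=\sum_{j=0}^{n-1}2^jv_i^{(j)}$ with $v_i^{(j)}\in\{0,1\}^m$, and set
$$q=(d-1)m2^n,\qquad\mathcal Z=\mathbb Z_q^m,\qquad\chi_i(z)=\exp(2\pi\mathrm i\langle v_i,z\rangle/q).$$
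Let $\mathcal P_i$ consist of the cosets of the subgroup $H_i$ generated by $v_i^{(0)},\dots,v_i^{(n-1)}$. Then
$$L=q^m\le um8^n(dm)^m\le uE(u)^C,\qquad |H_i|\le q^n\le E(u)^C.$$

The summand in (3) is the character with frequency $w=\sum_l(v_{i_l}-v_i)$. Its average over a coset of $H_i$ vanishes unless $q$ divides every $\langle w,v_i^{(j)}\rangle$. These integers have absolute value less than $q$, so in that case they are all zero. Then $\langle w,v_i\rangle=0$, and equality of the norms gives
$$\sum_l\|v_{i_l}-v_i\|_2^2=-2\langle w,v_i\rangle=0 .$$
Thus every $i_l$ equals $i$, and the summand is one. ∎

### S.A.2 Discretization and Products

Let $r=C_1N$ for a sufficiently large integer $C_1$. Put $\psi_0\equiv1$, and $\psi_a(x)=\sigma(r^2(x-a/r))$ for $1\le a<r$.

**Lemma S.1.** *Every $f_S\in\mathcal H$ is uniformly within $\delta$ of a function*
$$g_S(\mathbf x_S)=\sum_{\mathbf a\in\{0,\dots,r-1\}^S}F_S(\mathbf a)\prod_{j\in S}\psi_{a_j}(x_j),\qquad|F_S|\le2^d,\tag{S1}$$
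*with $g_S=0$ if $f_S=0$.*

**Proof.** Put $\psi_r\equiv0$ and $\pi_a=\psi_a-\psi_{a+1}$. The $\pi_a$ are nonnegative and sum to one. By telescoping, the indices with $|a/r-x|>2/r$ have total weight at most $2e^{-r}$ at $x$. Hence $g_S=\sum_{\mathbf a}f_S(\mathbf a/r)\prod_j\pi_{a_j}(x_j)$ has error at most
$$(2\sqrt d/r)^\rho+4de^{-r}\le\delta .$$
Expanding the differences $\pi_a$ gives (S1). ∎

A *step form* on $U\subseteq[p]$ is a function $\sum_{j\in U}\beta_j\psi_{a_j}(x_j)$ with $\beta_j\in\mathbb C$. It has one step for each feature. An *admissible product* is a product of $d$ step forms on pairwise disjoint sets with at most $k$ features in total, where each form satisfies $\sum_j|\beta_j|\le2^dk$.

**Lemma S.2.** *Suppose that $\sum_Sg_S$ is a sum of $\Pi\le(pN)^C$ admissible products. Then it is uniformly within $\delta$ of a member of $\mathcal G(2^{2d-1}\Pi,k,(pN)^{C_0})$.*

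**Proof.** Take real parts. The real part of an admissible product is a signed sum of $2^{d-1}$ admissible products of real forms. For these we use the usual finite-difference construction [9].

Fix $z_0$ with $\sigma^{(d)}(z_0)\ne0$. For real forms $\ell_1,\dots,\ell_d$ and $\eta>0$,
$$
\eta^{-d}\sum_{U\subseteq[d]}(-1)^{d-|U|}\sigma\Big(z_0+\eta\sum_{l\in U}\ell_l\Big)
=\ell_1\cdots\ell_d\int_{[0,1]^d}\sigma^{(d)}\Big(z_0+\eta\sum_lt_l\ell_l\Big)d\mathbf t .\tag{S2}
$$
Because the forms have disjoint feature sets, each sigmoid on the left is a basis function of (1) on their union. After division by $\sigma^{(d)}(z_0)$, the right side is within $C\eta k^{d+1}$ of $\ell_1\cdots\ell_d$.

Since $\delta\ge1/N$, taking $\eta$ to be a sufficiently large negative power of $pN$ makes the total error at most $\delta$. The output weights are $O(\eta^{-d})$, the inverse scales are $r^2$, and the remaining parameters are bounded. ∎

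### S.A.3 Sharing Within a Batch

Suppose that one feature $\mathrm{hd}(S)\in S$ has been chosen as the *head* of each $S$. The remaining features, in increasing order, form its *tail*. A *batch* is a subcollection of at most $k/d$ sets with distinct heads.

**Lemma S.3.** *Let $\mathcal B$ be a batch with $u$ distinct tails, and suppose that a $(u,L,Q)$-product code exists. Then $\sum_{S\in\mathcal B}g_S$ is a sum of at most*
$$Cr^{d-1}(rQ+L\log k)$$
*admissible products.*

**Proof.** List the tails as $(j_{i,1},\dots,j_{i,d-1})$ for $i\in[u]$, and let $i(S)$ be the index of the tail of $S$. Write the coefficients in (S1) as $F_S(a_0,\mathbf a)$, where $a_0$ belongs to the head and $\mathbf a=(a_1,\dots,a_{d-1})$ to the tail.

**Step 1: Separating the features.** A coloring of $[p]$ by $0,\dots,d-1$ *fits* $S$ if the head has color $0$ and the $l$-th tail feature has color $l$ for each $l$. Draw
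$$J=\lceil d^d(2rQ/L+8\log(2k))\rceil$$
independent uniform colorings. The number that fit a given $S$ is binomial with mean $\mu=Jd^{-d}$. By Chernoff's bound, it is below $\mu/2$ with probability at most $e^{-\mu/8}\le1/(2k)$. We can therefore fix the colorings so that at least $rQ/L$ of them fit each $S\in\mathcal B$.

Each partition has at least $L/Q$ blocks. For every $S$, we can thus choose $r$ distinct pairs
$$(\tau(S,a_0),P(S,a_0)),\qquad 0\le a_0<r,$$
such that coloring number $\tau(S,a_0)$ fits $S$ and $P(S,a_0)\in\mathcal P_{i(S)}$.

**Step 2: The forms.** For each $\mathbf a$, each $\tau\in[J]$, and each $z\in\mathcal Z$, define
$$
\ell_l=\sum_{i:\ j_{i,l}\text{ has color }l\text{ in coloring }\tau}\chi_i(z)\,\psi_{a_l}(x_{j_{i,l}})\qquad(1\le l<d),
$$
$$
\ell_0=\sum_{(S,a_0):\ \tau(S,a_0)=\tau,\ z\in P(S,a_0)}\frac{F_S(a_0,\mathbf a)\,\overline{\chi_{i(S)}(z)}^{\,d-1}}{|P(S,a_0)|}\,\psi_{a_0}(x_{\mathrm{hd}(S)}).
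$$
For $l\ge1$, all terms of $\ell_l$ use the same step, so $\ell_l$ is a step form. In $\ell_0$, each $S$ occurs at most once because distinct blocks of a partition are disjoint. The heads are distinct, so $\ell_0$ is also a step form.

Each $\ell_l$ uses only features of color $l$ that occur in the batch, and its coefficients have total modulus at most $2^dk$. Hence $\ell_0\cdots\ell_{d-1}$ is admissible.

**Step 3: Cancellation.** Fix $\mathbf a$ and sum these products over $\tau$ and $z$. The term of $\ell_0$ indexed by $(S,a_0)$ is summed over one block of $\mathcal P_{i(S)}$, under a coloring that fits $S$. Expand $\ell_1\cdots\ell_{d-1}$ and apply (3). Only the choice $i_1=\dots=i_{d-1}=i(S)$ survives, and it contributes
$$F_S(a_0,\mathbf a)\,\psi_{a_0}(x_{\mathrm{hd}(S)})\prod_{l=1}^{d-1}\psi_{a_l}(x_{j_{i(S),l}}).$$
Summing over $S$, $a_0$, and $\mathbf a$ gives $\sum_{S\in\mathcal B}g_S$. The number of products is $r^{d-1}JL$. ∎

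### S.A.4 Proof of Theorem IV.1

Every $\mathcal S'\subseteq\mathcal S$ satisfies $|\mathcal S'|\le\lambda|\bigcup\mathcal S'|$. Apply Hall's marriage theorem with $\lceil\lambda\rceil$ copies of each feature. It gives a choice of heads in which no feature is used more than $\lceil\lambda\rceil$ times.

Split $\mathcal S$ into $\lceil\lambda\rceil$ classes with distinct heads, and cut each class into batches. The number of batches is at most
$$\lceil\lambda\rceil+|\mathcal S|/\lfloor k/d\rfloor\le C\kappa_k .$$

Each batch has $u\le k/d$ tails. If $k\le N$, Lemmas III.1(b) and S.3 represent it by at most $E(k)^CN^d$ admissible products.

If $k\le\log_2N$, use Lemma III.1(a) instead. Then $Q=d$ and
$$L\log k\le d^{k/d}\log k\le(3/2)^k\log k\le CN,$$
so $CN^d$ products suffice for each batch. In both cases, Lemmas S.1 and S.2 give (2). ∎

### S.A.5 Proof of Theorem IV.5

The lower bound follows from Theorems IV.2 and IV.4. For the upper bound, we form batches with few distinct tails.

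**Step 1: Confining the tails.** The vertex set $U_0$ of a maximum matching has size $2\nu$ and meets every edge. Let $U_1$ be the set of vertices outside $U_0$ with degree greater than $2\lambda$. Then
$$2\lambda|U_1|\le|\mathcal S[U_0\cup U_1]|\le\lambda(|U_0|+|U_1|),$$
so $U=U_0\cup U_1$ has at most $4\nu$ elements.

Choose heads for $\mathcal S[U]$ by Hall's theorem as above. For every other edge, let the head be its endpoint outside $U$. All tails now lie in $U$. Each feature is the head of at most $2\lambda$ edges, since $\lceil\lambda\rceil\le2\lambda$.

**Step 2: Grouping the tails.** Assign the elements of $U$ independently and uniformly to $G=\lceil\nu/N\rceil$ groups. A binomial variable with mean $\mu$ exceeds $6\mu+4\log_2p$ with probability at most $p^{-4}$. A union bound over at most $G(p+1)$ events gives an assignment with two properties:

- Each group has at most $C(N+\log p)$ elements.
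- Each feature is the head of at most $C(\lambda/G+\log p)$ edges whose tails lie in any one group.

Split the edges of each group into classes with distinct heads, and cut the classes into batches. This produces at most $C(\kappa_k+G\log p)$ batches, each with $u\le\min\{p,C(N+\log p)\}$ tails.

**Step 3: Counting.** By Lemmas III.1(b) and S.3, each batch needs at most $E(p)^CN^2$ admissible products. Since $G\le1+\nu/N$ and $\kappa_k\ge1/2$, the total is at most $E(p)^C(\kappa_kN^2+\nu N)$. Lemmas S.1 and S.2 complete the proof. ∎

## S.B. Proofs of the Lower Bounds

### S.B.1 Test Functions

From now on, let
$$r=\lfloor c_1N\rfloor,\qquad\Gamma=\{1/r,2/r,\dots,1\},\qquad A=r^{-\rho}/2 .$$
By choosing first $c_1$ and then $\delta_0$ small, we may assume that $r\ge c_1N/2$ and that $A/\delta$ and $r$ exceed any given constants.

Take $F:\Gamma^d\to\{\pm A\}$ and extend it by zero to $(\Gamma\cup\{0\})^d$. On this grid it is $\rho$-Hölder with constant one. A real Hölder function on a subset extends to the whole space with the same constant [16]. Clipping such an extension to $[-1,1]$ gives a member of $\mathcal H$, which we also denote by $F$.

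### S.B.2 Proof of Theorem IV.2

Assume $\mathcal S[V]\ne\emptyset$, and put $n=|\mathcal S[V]|r^d$. Consider the $2^n$ targets with a test function $F_S$ for each $S\in\mathcal S[V]$ and zero components elsewhere. Suppose that each has a $\delta$-approximant with $\sum_t|S_t\cap V|\le m$. We may assume $m\le n$.

Define
$$\Delta_Sg(\mathbf x_S)=\sum_{U\subseteq S}(-1)^{d-|U|}g(\mathbf x_U,\mathbf 0).$$
This operator annihilates every function that does not depend on some feature of $S$. By (2), $|\Delta_Sg-F_S|\le2^{d+1}\delta$ on $\Gamma^d$. Take $A>3\cdot2^d\delta$. Then the target is determined by the restriction of $g$ to $\{\mathbf x_{[p]\setminus V}=\mathbf 0\}$, even if this restriction is known only up to an additive constant and a uniform error $\delta$.

Up to a constant, the restriction involves at most $m$ basis functions. Their feature sets in $V$ can be listed with $O(m\log p)$ bits. After merging the offsets within each basis function, there are at most $5m$ real parameters. Each is bounded by $2pB$, and each partial derivative of the output is bounded by $B^5$.

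Rounding the parameters to precision $\delta/(5mB^5)$ therefore describes the target with $O(m\log(pNB))$ bits, where we used $m\le(pN)^d$. Hence $n\le Cm\log(pNB)$, which proves the first claim.

For the second claim, use $\sum_t|S_t\cap V|\le T\min\{|V|,k\}$, once with $V=[p]$ and once with a set attaining $\lambda$. ∎

### S.B.3 Second-Order Differences of One Basis Function

Let $d=2$ and relabel a maximum matching as $\{i,\nu+i\}$, $i\in[\nu]$. Choose independently a uniformly random subset $I\subseteq[\nu]$ and a uniformly random point $\mathbf x^0\in\Gamma^{2\nu}$. The features in $I\cup(\nu+I)$ are *probed*, and the other features of $[2\nu]$ are *averaged*.

For a function $G$ on $\Gamma^{2\nu}$, let $\bar G$ be its average over the averaged features. A *cell* is a pair $(j,a)\in[2\nu]\times\Gamma$. Define a matrix $M(G)$, with rows $(i,a)\in I\times\Gamma$ and columns $(j,b)\in(\nu+I)\times\Gamma$, by
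$$
M(G)_{(i,a),(j,b)}=\bar G(\mathbf x^0[i\to a,j\to b])-\bar G(\mathbf x^0[i\to a])-\bar G(\mathbf x^0[j\to b])+\bar G(\mathbf x^0).
$$
The brackets indicate replacement of coordinates.

**Lemma S.4.** *Fix an integer $W\ge\max\{3p,r\}$ and a function $h:\mathbb Z_W\to[0,1]$. Put $R=\exp(C\sqrt{\log W})$ for a sufficiently large $C$. Let*
$$G(\mathbf x)=h\Big(\sum_{j=1}^{2\nu}\varphi_j(x_j)\Big),$$
*where the maps $\varphi_j:\Gamma\to\mathbb Z_W$ are arbitrary. There are nonnegative random variables $\xi$ and $n$, with $\mathbb E\xi\le W^{-3}$ and $\mathbb En\le rR$, and complex matrices $Y,Z$ such that, for every $(I,\mathbf x^0)$:*

1. *Every entry of $M(G)-Y-Z$ has modulus at most $4\xi+CW^{-2}$.*
2. *The rank of $Y$ is at most $R$.*
3. *$Z$ can be reconstructed from $I$ and at most $(n+1)R$ bits, by a rule that does not depend on the maps $\varphi_j$ or on $\mathbf x^0$.*

**Proof.** Step 1 reduces $M(G)$ to a structured set of frequencies. Step 2 removes a small set of cells, and Step 3 shows that the other cells are described by a space of low dimension. Steps 4 and 5 construct $Y$ and $Z$.

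**Step 1: Fourier expansion.** Put $\zeta=e^{2\pi\mathrm i/W}$ and write $h(y)=\sum_{\omega\in\mathbb Z_W}\hat h(\omega)\zeta^{\omega y}$, so that $|\hat h|\le1$. For a cell $u=(j,a)$, let $y_u=\varphi_j(a)-\varphi_j(x_j^0)$. Define
$$
y_0=\sum_j\varphi_j(x^0_j),\qquad m_j(\omega)=\frac1r\sum_{a\in\Gamma}\zeta^{\omega y_{(j,a)}},\qquad\Phi(\omega)=\prod_{j\text{ averaged}}m_j(\omega).
$$
Then
$$
M(G)_{u,u'}=\sum_\omega\hat h(\omega)\zeta^{\omega y_0}\Phi(\omega)(\zeta^{\omega y_u}-1)(\zeta^{\omega y_{u'}}-1).\tag{S3}
$$
The quantity $v(\omega)=\sum_{j=1}^{2\nu}(1-|m_j(\omega)|^2)$ does not depend on $(I,\mathbf x^0)$. Let
$$\Omega=\{\omega:v(\omega)\le32\log W\},\qquad\xi=\sum_{\omega\notin\Omega}|\Phi(\omega)| .$$
Since $xy\le(x+y)/2$ on $[0,1]^2$,
$$\mathbb E|\Phi(\omega)|^2=\prod_{i=1}^\nu\frac{1+|m_i(\omega)|^2|m_{\nu+i}(\omega)|^2}{2}\le e^{-v(\omega)/4}.$$
Thus $\mathbb E|\Phi(\omega)|\le W^{-4}$ outside $\Omega$, and $\mathbb E\xi\le W^{-3}$.

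Fix a maximal subset $\{\omega_1,\dots,\omega_m\}$ of $\Omega$ whose subset sums are all distinct. Then $m\le\log_2W$. By maximality, $\Omega$ is contained in
$$\Omega^*=\Big\{\sum_ls_l\omega_l:s_l\in\{-1,0,1\}\Big\}.$$
For $\omega\in\Omega^*$, let $(s_l(\omega))_l$ be its lexicographically first representation. Let $M^*$ be the matrix obtained by restricting the sum in (S3) to $\Omega^*$. Its entries differ from those of $M(G)$ by at most $4\xi$.

**Step 2: Exceptional cells.** Put $K=\lceil e^{\sqrt{\log W}}\rceil$ and $\eta=1/(4K\log_2W)$. Let $\theta_{u,l}\in(-\pi,\pi]$ be the argument of $\zeta^{\omega_ly_u}$. Call the cell $u$ *exceptional* if $|\theta_{u,l}|>\eta$ for some $l$, and *regular* otherwise. Let $n$ be the number of exceptional cells.

For each $l$,
$$\mathbb E\sum_u|\zeta^{\omega_ly_u}-1|^2=2r\,v(\omega_l)\le64r\log W .$$
Since $|e^{\mathrm i\theta}-1|\ge2|\theta|/\pi$ on $(-\pi,\pi]$, we obtain $\mathbb En\le Cmr\eta^{-2}\log W\le rR$.

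**Step 3: A low-dimensional space.** For regular $u$ and $\omega\in\Omega^*$, put $\vartheta_u(\omega)=\sum_ls_l(\omega)\theta_{u,l}$. Then
$$\zeta^{\omega y_u}=e^{\mathrm i\vartheta_u(\omega)},\qquad|\vartheta_u(\omega)|\le1/(4K).$$

Let $q$ be the rank of the real matrix $(\theta_{u,l})$ whose rows are the regular cells. Choose $q$ independent columns. We claim that the sums $\sum_ln_l\omega_l$ over these columns, with $0\le n_l<K$, are distinct in $\mathbb Z_W$.

If two of them agree, the difference $(n'_l)$ of their coefficient vectors satisfies $\sum_ln'_l\theta_{u,l}\in2\pi\mathbb Z$ for every regular $u$. This number has modulus at most $mK\eta\le1/4$, so it is zero. Independence of the columns gives $n'_l=0$ for all $l$, which proves the claim. It follows that $K^q\le W$, and so $q\le\sqrt{\log W}$.

Choose regular cells $u_1,\dots,u_q$ whose rows span the row space. Every $\vartheta_u$ is a linear combination of $\vartheta_{u_1},\dots,\vartheta_{u_q}$. Let $\mathcal V$ be the space of functions on $\Omega^*$ that are complex polynomials of degree at most $D=\lceil5\sqrt{\log W}\rceil$ in these $q$ functions. Its dimension is at most
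$$R_0=2^{D+q}=\exp\{O(\sqrt{\log W})\}.$$

For a nonempty set $\mathcal C$ of regular cells, put $\mu_{\mathcal C}=|\mathcal C|^{-1}\sum_{u\in\mathcal C}e^{\mathrm i\vartheta_u}$. We claim that
$$
\mu_{\mathcal C}\ \text{ and }\ \log\mu_{\mathcal C}\ \text{ are each within }2W^{-5}\text{ of }\mathcal V\text{ in the sup norm on }\Omega^*.\tag{S4}
$$
To prove this, replace every $\vartheta_u$ by $z\vartheta_u$ with $z\in\mathbb C$. For $|z|\le K$, the average is within $e^{1/4}-1<0.3$ of one. Both the average and its principal logarithm are therefore analytic and bounded by $2$ on this disc.

Their Taylor coefficients of order $j$ are homogeneous polynomials of degree $j$ in the $\vartheta_u$. By Cauchy's estimate, truncation at degree $D$ has error at most $2\sum_{j>D}K^{-j}\le2W^{-5}$ at $z=1$. This proves (S4).

**Step 4: The low-rank part.** In each regular row $u$ of $M^*$, replace the function $\omega\mapsto\zeta^{\omega y_u}-1$ by its approximation in $\mathcal V$ from (S4). The new rows depend linearly on an element of $\mathcal V$, so they span a space of dimension at most $R_0$.

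Treat the regular columns within the exceptional rows in the same way. Let $Y$ consist of these modified entries, with zeros where both cells are exceptional. Then $\operatorname{rank}Y\le2R_0\le R$. Each modified entry differs from the corresponding entry of $M^*$ by at most $4W^{-4}$.

**Step 5: The remaining entries.** Record $y_0$, the frequencies $\omega_1,\dots,\omega_m$, the values $y_{u_1},\dots,y_{u_q}$, and the exceptional cells together with their values $y_u$. This takes $O(n\log W+\log^2W)$ bits. These data determine $\Omega^*$ and $\mathcal V$. They also determine every factor in the remaining entries of $M^*$ except $\Phi$.

The ball of radius $W$ in $\mathcal V$ has a $W^{-4}$-net of size at most $(3W^5)^{2R_0}$ in the sup norm. Fix one such net for each possible $\mathcal V$. We describe $\Phi$ in two parts.

- Let $j$ be an averaged feature with an exceptional cell. The contribution of its exceptional cells to $m_j$ is already recorded. By (S4), one net point specifies the contribution of its regular cells within $3W^{-4}$.
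- For all other averaged features together, (S4) shows that $\sum_j\log m_j$ is within $2pW^{-5}$ of $\mathcal V$. One more net point specifies this sum within $3W^{-4}$.

At most $n+1$ net points are used. Since $|m_j|\le1$, they determine $\Phi$ on $\Omega^*$ within $CpW^{-4}\le CW^{-3}$.

Define $Z$ by substituting this approximation of $\Phi$ into $M^*$ where both cells are exceptional, and by zero elsewhere. The error in these entries is at most $CW^{-2}$. The whole description has at most $(n+1)R$ bits. ∎

### S.B.4 Proof of Theorem IV.4

A matrix of size $r\times r$ with independent uniform signs has operator norm at most $C_2\sqrt r$ with probability at least $1/2$, for an absolute constant $C_2$ [17, Theorem 4.4.5]. Let $\mathcal Q$ be the set of matrices in $\{\pm A\}^{\Gamma\times\Gamma}$ with operator norm at most $C_2A\sqrt r$. Then $|\mathcal Q|\ge2^{r^2-1}$.

For $F=(F_1,\dots,F_\nu)\in\mathcal Q^\nu$, take the target with test function $F_i$ on the pair $\{i,\nu+i\}$ and zero components elsewhere. Suppose that each of these targets has a $\delta$-approximant in $\mathcal G^{\rm free}(T,B)$. We may assume $1\le T\le\nu N$.

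**Step 1: Rounding.** Fix a target and its approximant. Set the features outside the matching to zero, and absorb their contributions into the first inner function of each basis function.

Put $W=\lceil(pNB)^{10}\rceil$. Round the inner functions to the nearest multiples of $8pB/W$, and round the output weights toward zero to multiples of $1/W$. The output changes by at most $2Tp^2B^2/W\le\delta$.

In units of $8pB/W$, every inner sum is an integer of absolute value at most $W/4+p/2<W/2$. It is therefore determined by its residue modulo $W$. On $\Gamma^{2\nu}$ we obtain
$$
\sum_{t=1}^Tw_tG_t=g_0+\sum_{i=1}^\nu g_i(x_i,x_{\nu+i}),\qquad|g_0|\le2\delta,\quad|g_i-F_i|\le\delta .\tag{S5}
$$
Each $G_t$ has the form in Lemma S.4, with a function $h$ that is the same for all $t$ and all targets.

**Step 2: The spurious part.** Let $g_0=\sum_Ug_{0,U}$ be the orthogonal ANOVA decomposition under the uniform measure on $\Gamma^{2\nu}$. For fixed $I,i,j$, the mean of $M(g_0)_{(i,a),(j,b)}^2$ over $\mathbf x^0,a,b$ equals $4\sum_U\|g_{0,U}\|_2^2$. Here the sum runs over the sets $U$ of probed features that contain both $i$ and $j$.

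A set $U$ contains at most $|U|^2/4$ pairs $(i,j)$ with $i\le\nu<j$. It is entirely probed with probability at most $2^{-|U|/2}$. Since $m^22^{-m/2}\le9/2$ for integers $m\ge0$, the Frobenius norm satisfies
$$
\mathbb E\|M(g_0)\|_F^2\le r^2\sum_U|U|^22^{-|U|/2}\|g_{0,U}\|_2^2\le18r^2\delta^2 .
$$

**Step 3: A short label for each target.** Apply Lemma S.4 to each $G_t$, obtaining $\xi_t,n_t,Y_t,Z_t$. The event $|I|\ge\nu/2$ has probability at least $1/2$. By Markov's inequality, each of the bounds
$$
\|M(g_0)\|_F\le14r\delta,\qquad\sum_t\xi_t\le10TW^{-3},\qquad\sum_tn_t\le10TrR
$$
fails with probability at most $1/10$. Fix $(I,\mathbf x^0)$ for which all four statements hold.

The matrix $M(\sum_{i\ge1}g_i)$ is block diagonal. Its $i$-th block differs from $(g_i(a,b))_{a,b}$ by a matrix of rank at most two. After weighting and summing, the errors from Lemma S.4 have Frobenius norm at most $CBT\nu rW^{-2}\le\delta$.

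Let $\operatorname{diag}_I(F)$ be the block diagonal matrix with blocks $F_i$, $i\in I$, and put $Z=\sum_tw_tZ_t$. Applying $M$ to (S5) gives a matrix $Y$ with
$$
\|\operatorname{diag}_I(F)-Y-Z\|_F\le16\sqrt\nu\,r\delta,\qquad\operatorname{rank}Y\le TR+2\nu .\tag{S6}
$$
Call $(I,Z)$ the *label* of the target. Each $w_t$ takes $O(\log W)$ bits. By Lemma S.4, the number of possible labels is therefore at most $2^{\nu+TrR_1}$, where $R_1=\exp(C\sqrt{\log W})$.

**Step 4: Targets with the same label.** Suppose that $F$ and $F'$ have the same label, and put $X=\operatorname{diag}_I(F-F')$. By (S6), $X$ is within $32\sqrt\nu\,r\delta$ of a matrix of rank at most $2TR+4\nu$. Every singular value of $X$ is at most $2C_2A\sqrt r$. The Eckart–Young theorem gives
$$\|X\|_F^2\le4C_2^2A^2r(2TR+4\nu)+1024\,\nu r^2\delta^2 .$$
Let $H$ be the number of entries in which $F$ and $F'$ differ within the blocks indexed by $I$. Since $\|X\|_F^2=4A^2H$,
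$$
\frac{H}{\nu r^2}\le\frac{2C_2^2TR}{\nu r}+\frac{4C_2^2}{r}+256\Big(\frac\delta A\Big)^2 .
$$
By the choices in Section S.B.1, the last two terms sum to at most $1/200$. If the first term exceeds $1/200$, then $T\ge c\nu r/R$.

Otherwise $H\le\nu r^2/100$. At most $\nu/2$ blocks lie outside $I$, so the number of targets with any one label is at most
$$2^{\nu r^2/2}\sum_{j\le\nu r^2/100}\binom{\nu r^2}{j}\le2^{0.59\nu r^2}.$$
There are at least $2^{\nu(r^2-1)}$ targets. Hence
$$\nu(r^2-1)\le0.59\,\nu r^2+\nu+TrR_1,$$
which gives $T\ge\nu r/(3R_1)$ for $r\ge6$.

In both cases $T\ge\nu N\exp\{-C\sqrt{\log(pNB)}\}$, because $r\ge c_1N/2$ and $\log W\le C\log(pNB)$. ∎
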